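\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\Q}{\widehat{\mathcal Q}}
\newcommand{\So}{\mathcal S}
\newcommand{\PP}{\mathrm P}
\newcommand{\R}{\mathbf R}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{A Short Proof of the Convergence\\ of Kernel Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Giulini's convergence theorem for
spectral clustering with an iterated kernel in a Hilbert space. The empirical
Gram operator is a contraction for every sample, and the error bounds for the
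kernel and for the representation all follow from one two-term identity. The
resulting inequalities imply the original ones. They also give the uniform rate
$m/\sqrt n$ after $m$ iterations, in place of $n^{-1/3}$, for the unmodified
algorithm and without a kurtosis assumption.
\end{abstract}

\section{Introduction}

Spectral methods look for groups in a data set by means of a matrix of pairwise
affinities. Ng, Jordan and Weiss \cite{NJW} normalize this matrix by its row sums,
called \emph{degrees}, and embed the data through the leading eigenvectors. Giulini
\cite{G} uses a high power of the normalized matrix instead, so that the number of
groups need not be given. Her main theorem compares this procedure, run on an i.i.d.\
sample in a Hilbert space, with the ideal one that knows the distribution. It
bounds the errors on the iterated kernel and on the associated representation in
terms of Gram operators \cite[Propositions 8, 9 and 10]{G}. A uniform deviation bound of
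order $n^{-1/3}$ is then deduced from the PAC-Bayesian estimates of \cite{G2}.

The consistency of spectral clustering was established by von Luxburg, Belkin and
Bousquet \cite{vLBB}. Smale and Zhou \cite{SZ} and Rosasco, Belkin and De Vito
\cite{RBD} obtain rates by viewing an empirical operator as a mean of independent
Hilbert--Schmidt operators, an idea that we borrow. To deal with the degrees,
\cite{RBD} works with a smooth kernel and a Sobolev space on a domain of
$\mathbb R^d$. Coifman and Hirn \cite[Theorem 5.1]{CH} combine this approach with
eigenfunction expansions to treat powers of the normalized operator, and reach the
rate $n^{-1/2}$ with constants that depend on $d$. Schiebinger, Wainwright and Yu
\cite{SWY} dispense with smoothness in their study of leading eigenspaces. More
recent work concerns eigenvalues on metric measure spaces \cite{D} and powers of the
transition matrix on a manifold \cite{CW}.

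We prove the three propositions of \cite{G} in a sharper form, together with the rate
$n^{-1/2}$, for which \cite{G} suggests a robust estimator and a split sample. Our
starting point is that the empirical algorithm is the ideal algorithm applied to the
sample distribution. The one-line computation that makes the ideal Gram operator a
contraction therefore applies to the empirical one, whatever the sample. Moreover,
the degrees need only be treated as scalar weights, so that a single identity
describes all the errors.

This removes from the proof in \cite{G} the growth estimate for the powers of the
empirical operator, the four separate error expansions, the study of the ranges of
the Gram operators, the second reproducing kernel Hilbert space attached to the square
root of the kernel, and the PAC-Bayesian theorem. In contrast with \cite{RBD,CH}, we
never need division by the degree to preserve a reproducing kernel Hilbert space, so
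no Sobolev estimate occurs. Nor do we use any eigenvector. The two lemmas we rely on
are classical, and we prove both in a few lines.

Section~\ref{ideal} recalls the ideal algorithm. Section~\ref{emp} recalls the
empirical one, states the results and checks that they contain those of \cite{G}.
Section~\ref{proofs} gives the proofs.

\section{The Ideal Algorithm}\label{ideal}

Let $\PP$ be a probability distribution on a measurable space $\X$, and let $\phi$ be
a measurable map from $\X$ to a real separable Hilbert space $\Hs$. Put
\[
K(x,y)=\langle\phi(x),\phi(y)\rangle,\qquad \mu(x)=\int K(x,z)\dd\PP(z),
\]
and assume that
\[
K(x,y)\ge0,\qquad K(x,x)=1,\qquad \mu_*:=\inf_{\X}\mu>0 .
\]
To recover the framework of \cite{G}, take for $\X$ the support of $\PP$, a compact
subset of a separable Hilbert space, and for $\phi$ the feature map of the Gaussian
kernel $K(x,y)=\exp(-\beta\|x-y\|^2)$. This kernel is bounded below on $\X\times\X$ by a
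positive constant, so the assumptions hold. They also hold for any continuous
non-negative positive semi-definite kernel with unit diagonal, since $\mu$ is then
continuous and positive on the compact support.

We write $\|\cdot\|$ for the norm of $\Hs$ and for operator norms, $\|\cdot\|_2$ for
the norm of $L^2_{\PP}$, and $\|\cdot\|_\infty$ for the supremum norm on $\X$. The
operator $u\mapsto\langle u,v\rangle v$ is denoted by $v\otimes v$. The number of
iterations $m$ is a positive integer.

The ideal algorithm computes the kernels
\[
\overline K_1(x,y)=\frac{K(x,y)}{\sqrt{\mu(x)\mu(y)}},\qquad
\overline K_{m+1}(x,y)=\int\overline K_m(x,z)\,\overline K_1(z,y)\dd\PP(z).
\]
It represents a point $x$ by $\R_x=\overline K_m(x,\cdot)\in L^2_{\PP}$ and groups
points according to the angles between their representations. Introduce the normalized
feature map and its Gram operator,
\[
\psi(x)=\mu(x)^{-1/2}\phi(x),\qquad \G=\int\psi(z)\otimes\psi(z)\dd\PP(z).
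\]
Since $\langle\G u,v\rangle=\int\langle u,\psi(z)\rangle\langle\psi(z),v\rangle\dd\PP(z)$,
induction on $m$ gives
\begin{equation}\label{Kbar}
\overline K_m(x,y)=\R_x(y)=\langle\G^{m-1}\psi(x),\psi(y)\rangle .
\end{equation}

\section{The Empirical Algorithm}\label{emp}

\subsection{The Estimators}

Let $X_1,\dots,X_n\in\X$ and $\PP_n=\frac1n\sum_i\delta_{X_i}$. Substituting $\PP_n$
for $\PP$ turns $\mu$ and $\G$ into
\[
\widehat\mu(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad
\Q=\frac1n\sum_{i=1}^n\frac{\phi(X_i)\otimes\phi(X_i)}{\widehat\mu(X_i)},
\]
where $\widehat\mu(X_i)\ge1/n$. It turns $\psi$ into $\chi\psi$, with
$\chi=(\mu/\widehat\mu)^{1/2}$. Whenever $\chi$ appears we suppose that
$\inf_{\X}\widehat\mu>0$. This is automatic for the Gaussian kernel, and in general it
holds on the event of Proposition~\ref{rate}. The estimators of $\overline K_m$ and
$\R_x$ defined in \cite{G} are
\begin{equation}\label{Khat}
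\begin{aligned}
\widehat K_m(x,y)&=\chi(x)\chi(y)\,\langle\Q^{m-1}\psi(x),\psi(y)\rangle,\\
\widehat\R_x(y)&=\chi(x)\,\langle\Q^{m-1}\psi(x),\psi(y)\rangle .
\end{aligned}
\end{equation}
As in \cite{G}, we also use the empirical operator built with the true degrees,
\[
\Gb=\frac1n\sum_{i=1}^n\psi(X_i)\otimes\psi(X_i).
\]

\subsection{Convergence Results}

The first two statements are deterministic.

\begin{prop}\label{main}
For $j=1,2$ put
\[
b_j(m)=(m-1)\,\|\chi\|_\infty^j\,\|\Q-\G\|+\|\chi^j-1\|_\infty .
\]
For all $m\ge1$, $x,y\in\X$ and $f\in L^2_{\PP}$,
\begin{align}
\bigl|\widehat K_m(x,y)-\overline K_m(x,y)\bigr|
 &\le b_2(m)\,\mu(x)^{-1/2}\mu(y)^{-1/2},\label{a}\\
\bigl\|\widehat K_m(x,\cdot)-\overline K_m(x,\cdot)\bigr\|_2
 &\le b_2(m)\,\mu(x)^{-1/2},\label{b}\\
\bigl\|\widehat\R_x-\R_x\bigr\|_2
 &\le b_1(m)\,\mu(x)^{-1/2},\label{c}\\
\Bigl(\int\bigl\langle\widehat\R_x-\R_x,f\bigr\rangle_{L^2_{\PP}}^2\dd\PP(x)\Bigr)^{1/2}
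 &\le b_1(m)\,\|f\|_2.\label{d}
\end{align}
\end{prop}

\noindent The proof is in Section~\ref{pf1}.

\begin{prop}\label{gram}
With $\delta=\|\Gb-\G\|$,
\[
\|\Q-\G\|\le\delta+\min\Bigl\{\|\widehat\mu/\mu-1\|_\infty,\
(1+\delta)\,\|\chi^2-1\|_\infty\Bigr\}.
\]
\end{prop}

\noindent The proof is in Section~\ref{pf2}. For a random sample these inequalities
give the following rate, proved in Section~\ref{pf3}.

\begin{prop}\label{rate}
Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $\PP$, let $0<\epsilon<1$, and suppose
that $n\ge32\,\mu_*^{-2}\log(4/\epsilon)$. With probability at least $1-\epsilon$,
simultaneously for all $m\ge1$,
\[
\max\{b_1(m),b_2(m)\}\le\frac{12\,m}{\mu_*}\sqrt{\frac{\log(4/\epsilon)}n},
\]
and consequently
\[
\sup_{x,y\in\X}\bigl|\widehat K_m(x,y)-\overline K_m(x,y)\bigr|
\le\frac{12\,m}{\mu_*^2}\sqrt{\frac{\log(4/\epsilon)}n}.
\]
\end{prop}

\noindent The event does not depend on $m$, which may therefore be chosen from the data.

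\begin{rem}
These statements contain those of \cite{G}. Write $\Delta=\|\Q-\G\|$. Since
$\|\chi^2-1\|_\infty\le(1+\|\chi\|_\infty)\|\chi-1\|_\infty$,
\[
b_2(2m)\le\max\{1,\|\chi\|_\infty\}^2\bigl((2m-1)\Delta+2\|\chi-1\|_\infty\bigr).
\]
Hence \eqref{a} and \eqref{b} give the two bounds of \cite[Proposition 8]{G}, with the
factor $(1+\Delta)^{2m-2}$ replaced by $1$. Inequalities \eqref{c} and \eqref{d} are
the two bounds of \cite[Proposition 9]{G}, with the factor $1+\Delta^{m-2}$ replaced
by $1$. The second term of the minimum in Proposition~\ref{gram} gives
\cite[Proposition 10]{G}. Proposition~\ref{rate} improves the concluding bound of order
$n^{-1/3}$. The general estimates quoted there from \cite{G2} to obtain that bound
\cite[Proposition 11 and Corollary 12]{G} are neither used nor reproved here.
\end{rem}

\begin{rem}
Applied to $\G$, those estimates assume that the kurtosis
$\kappa=\sup_g\int g^4\dd\PP\big/\bigl(\int g^2\dd\PP\bigr)^2$ is finite, where $g$
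ranges over the non-zero functions $\langle u,\psi(\cdot)\rangle$. Removing this
assumption matters. The reproducing kernel Hilbert space of the Gaussian kernel on a
compact subset of a separable Hilbert space is uniformly dense in the continuous
functions \cite{CS}, so for this kernel $g$ may range over all non-zero continuous
functions on the support. Taking $g$ to vanish outside a non-empty open subset $U$ of
the support gives $\kappa\ge1/\PP(U)$, by the Cauchy--Schwarz inequality. An infinite
support contains arbitrarily many disjoint such sets, and then $\kappa=\infty$.
\end{rem}

\section{Proofs}\label{proofs}

We begin with the positivity of the graph Laplacian (see \cite{vL}), written in the
feature space. In \cite{G} the corresponding norm bound is used for $\G$ only.

\begin{lem}\label{contr}
For every sample, $\|\G\|\le1$ and $\|\Q\|\le1$.
\end{lem}

\begin{proof}
Let $u\in\Hs$ and $g=\langle u,\phi(\cdot)\rangle/\mu$, so that
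$\G u=\int g\phi\dd\PP$. Since $K$ is symmetric and non-negative, and
$2g(x)g(y)\le g(x)^2+g(y)^2$,
\[
\|\G u\|^2=\iint K(x,y)g(x)g(y)\dd\PP(x)\dd\PP(y)
\le\int g^2\mu\dd\PP=\langle\G u,u\rangle .
\]
Hence $\|\G u\|\le\|u\|$. The same computation holds with $(\PP_n,\widehat\mu,\Q)$ in
place of $(\PP,\mu,\G)$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}\label{pf1}

As in \cite{G}, define $\So:\Hs\to L^2_{\PP}$ by $\So u=\langle u,\psi(\cdot)\rangle$.
It is a contraction, because $\|\So u\|_2^2=\langle\G u,u\rangle$. For a bounded
operator $B$ on $\Hs$, put $[B](x,y)=\langle B\psi(x),\psi(y)\rangle$. We have
$\|\psi(x)\|=\mu(x)^{-1/2}$ and $[B](x,\cdot)=\So B\psi(x)$, so that
\begin{equation}\label{three}
\begin{aligned}
|[B](x,y)|&\le\|B\|\,\mu(x)^{-1/2}\mu(y)^{-1/2},\\
\|[B](x,\cdot)\|_2&\le\|B\|\,\mu(x)^{-1/2},\\
\bigl\|x\mapsto\langle[B](x,\cdot),f\rangle_{L^2_{\PP}}\bigr\|_2
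&=\|\So B^*\So^*f\|_2\le\|B\|\,\|f\|_2 .
\end{aligned}
\end{equation}
By \eqref{Kbar} and \eqref{Khat}, the errors $\widehat\R_x(y)-\R_x(y)$ and
$\widehat K_m(x,y)-\overline K_m(x,y)$ are the values at $(x,y)$ of
\begin{equation}\label{id}
w_j\,[\Q^{m-1}]-[\G^{m-1}]=w_j\,[\Q^{m-1}-\G^{m-1}]+(w_j-1)\,[\G^{m-1}],
\end{equation}
for the scalar weights $w_1=\chi(x)$ and $w_2=\chi(x)\chi(y)$ respectively. As $w_2$
lies between $\chi(x)^2$ and $\chi(y)^2$, in both cases
\[
|w_j|\le\|\chi\|_\infty^j,\qquad |w_j-1|\le\|\chi^j-1\|_\infty .
\]
Lemma~\ref{contr} and the usual telescoping identity
$\Q^{k+1}-\G^{k+1}=\Q(\Q^k-\G^k)+(\Q-\G)\G^k$ give
\[
\|\Q^{m-1}-\G^{m-1}\|\le(m-1)\|\Q-\G\|,\qquad\|\G^{m-1}\|\le1 .
\]
Now apply \eqref{three} to the two terms on the right of \eqref{id}. The first line
gives \eqref{a}, and the second gives \eqref{b} and \eqref{c}. The third gives
\eqref{d}, since $w_1$ does not depend on $y$ and thus factors out of the scalar
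product with $f$. \qed

\subsection{Proof of Proposition \ref{gram}}\label{pf2}

The operator $\Q-\Gb$ is self-adjoint, with quadratic form
\[
u\mapsto\int\Bigl(\frac1{\widehat\mu}-\frac1\mu\Bigr)\langle u,\phi\rangle^2\dd\PP_n,
\qquad\text{where}\qquad
\Bigl|\frac1{\widehat\mu}-\frac1\mu\Bigr|
=\frac{|\widehat\mu/\mu-1|}{\widehat\mu}=\frac{|\chi^2-1|}{\mu}.
\]
Its norm is therefore at most $\|\widehat\mu/\mu-1\|_\infty\|\Q\|$, and also at most
$\|\chi^2-1\|_\infty\|\Gb\|$. By Lemma~\ref{contr}, $\|\Q\|\le1$ and
$\|\Gb\|\le1+\delta$. Finally $\|\Q-\G\|\le\delta+\|\Q-\Gb\|$. \qed

\subsection{Proof of Proposition \ref{rate}}\label{pf3}

The only probabilistic tool is Hoeffding's inequality in a Hilbert space
\cite{KS,P}. For completeness we include a proof, which combines the hyperbolic cosine
used by Pinelis \cite{P} with Hoeffding's convexity argument \cite{H}.

\begin{lem}\label{hoef}
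Let $Y_1,\dots,Y_n$ be independent centered random vectors in a real separable Hilbert
space, with $\|Y_i\|\le c$. For every $t>0$,
\[
\mathbb P\Bigl(\Bigl\|\frac1n\sum_{i=1}^nY_i\Bigr\|\ge t\Bigr)\le2e^{-nt^2/(2c^2)} .
\]
\end{lem}

\begin{proof}
Let $\lambda=t/c^2$. The function $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and
convex on $[0,\infty)$, as its power series shows. For a fixed vector $v$ of norm $a$
we have $\|v+Y_i\|^2\le a^2+c^2+2\langle v,Y_i\rangle$. The right side lies in the
interval $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint. Bounding the convex
function by its chord, we get
\[
\mathbb E\cosh(\lambda\|v+Y_i\|)
\le\frac{\cosh(\lambda(a-c))+\cosh(\lambda(a+c))}2=\cosh(\lambda a)\cosh(\lambda c).
\]
By independence and induction,
$\mathbb E\cosh(\lambda\|\sum_iY_i\|)\le\cosh(\lambda c)^n\le e^{n\lambda^2c^2/2}$.
Markov's inequality and $\cosh(\lambda nt)\ge e^{\lambda nt}/2$ finish the proof.
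\end{proof}

Put $t=\mu_*^{-1}\sqrt{8\log(4/\epsilon)/n}$, so that $t\le1/2$. Consider the vectors
$\phi(X_i)/\mu_*$ in $\Hs$, and the operators $\psi(X_i)\otimes\psi(X_i)$ in the Hilbert
space of Hilbert--Schmidt operators, whose norm dominates the operator norm. All have
norm at most $1/\mu_*$. Center them and apply Lemma~\ref{hoef} to each family, with
$c=2/\mu_*$. With probability at least $1-\epsilon$,
\[
\Bigl\|\int\phi\dd(\PP_n-\PP)\Bigr\|\le\mu_*t\qquad\text{and}\qquad\|\Gb-\G\|\le t .
\]
The scalar product of the first vector with the unit vector $\phi(x)$ is
$\widehat\mu(x)-\mu(x)$. Hence, on this event, $\|\widehat\mu/\mu-1\|_\infty\le t$.
It follows that $\widehat\mu\ge\mu_*/2$, that $\chi^2\le2$, and that
\[
|\chi-1|\le|\chi^2-1|=\chi^2\,|\widehat\mu/\mu-1|\le2t .
\]
Proposition~\ref{gram} gives $\|\Q-\G\|\le2t$. Thus
$b_j(m)\le4(m-1)t+2t\le4mt$ for $j=1,2$ and every $m$. Since $4\sqrt8<12$, this is the
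first claim, and the second follows from \eqref{a}. \qed

\end{document}
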